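\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Control of Stochastic Recursive Utilities with\\ State- and Control-Dependent Regime Switching}
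\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a global stochastic maximum principle for recursive utilities of a regime-switching diffusion whose transition rates depend on the state and on the control. Controls are predictable, take values in a separable metric space, and also enter the diffusion coefficient and the jump of the state at a switch. We assume deterministic $C^2$ data with growth bounds uniform in the control, finitely many types of transition with bounded rates, and a comparison condition on the generator. The rates may vanish and the diffusion may be degenerate. The two adjoint equations are finite-dimensional and contain the derivatives of the rates. A switch enters the Hamiltonian through the value function at the landing point. The value function is not needed if the jump sizes are uncontrolled and each rate is either positive or identically zero. For constant rates the result corrects the maximum principle of Zhang and Li, which can fail when the jump sizes are controlled. If the motion between switches is uncontrolled, the condition is also sufficient.
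\end{abstract}

\section{Introduction}

Regime-switching diffusions describe systems whose coefficients change at random times, such as a market moving between calm and turbulent phases or a machine that fails and is repaired. The regime is often modelled by an exogenous Markov chain. In many problems, however, the decision maker influences it: leverage makes distress more likely, and maintenance delays failure. The transition rates then depend on the state and on the control, and some actions may exclude a transition altogether. Such models are classical (see Ghosh, Arapostathis and Marcus \cite{GAM} and Yin and Zhu \cite{YZ}), and their control has mostly been studied by dynamic programming.

For diffusions with a nonconvex control domain and a controlled diffusion coefficient, the maximum principle is due to Peng \cite{Peng}, who introduced the second-order adjoint equation. Recursive utilities \cite{DE,EPQ} are given by backward stochastic differential equations (BSDEs). After work of Yong \cite{Yong} and Wu \cite{Wu}, Hu \cite{Hu} found the global principle for these utilities, in which the argument $z$ of the generator is shifted by $\delta\sigma^\top p$. Hu, Li and Wen \cite{HLW} recently treated convex quadratic generators with unbounded terminal values, and Hao, Wen and Xiong \cite{HWX} treated conditional mean-field systems modulated by an exogenous chain.

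Zhang and Li \cite[Theorem 15]{ZL} stated a version of Hu's theorem for a scalar state that jumps, by a controlled amount, when an exogenous finite chain switches. Like the earlier condition of Tang and Li \cite{TL} for Poisson jumps, theirs is built on a quadratic expansion in the change of the jump size. Song, Tang and Wu \cite{STW} observed that the moment estimates behind such expansions fail. They worked with progressive controls and with variations that avoid the jump times. This approach was carried over to Markov chains by Song and Wu \cite{SW}, and to forward-backward systems by Zheng and Shi \cite{ZS} and Wang, Si and Shi \cite{WSS}. Such variations are not predictable. For predictable controls, the closest result is that of Ma, Meng and Tang \cite{MMT}. They give a counterexample to the quadratic condition, and replace it by an increment of the random field obtained by keeping the optimal control fixed and moving the initial state. Their cost is not recursive and their jump intensity is exogenous. They also assume invertible jump maps and more than $L/2+6$ derivatives in dimension $L$.

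Less is known for endogenous intensities. For piecewise deterministic processes, maximum principles involving the value function after a jump go back at least to Dempster and Ye \cite{DY}. Eyjolfsson and Dahl \cite{ED} use additive perturbations for self-exciting equations. State-dependent intensities of an observation process are handled by likelihood ratios in \cite{ZS} and by Xiong and Yang \cite{XY1,XY2}. The last two papers give first-order conditions on convex control sets, and \cite{XY2} allows the intensities to vanish. We know of no global principle for recursive utilities under predictable controls with state- and control-dependent rates.

We prove such a principle in Theorem \ref{main}, for deterministic $C^2$ data, bounded rates and a generator satisfying a comparison condition (Assumptions (A1)--(A3) below). It goes beyond \cite{ZL,MMT} in three respects.
\begin{itemize}
\item The rates depend on time, state and control, and they may vanish. Their derivatives appear in the adjoint equations. Even a transition that never occurs under the optimal control can contribute to the second-order adjoint process.
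\item The theorem covers the strong formulation, in which switches are obtained by thinning a Poisson measure, as well as the weak one. In the strong formulation the jump coefficient is an indicator function of the state. An ordinary spike of length $\ep$ may then cost at least $c\sqrt\ep$, so that it yields no condition (Example \ref{ex2}).
\item For exogenous rates the theorem corrects \cite{ZL} and holds in every dimension. In the setting common to both papers it implies the condition of \cite{MMT}, and it rejects controls which that condition accepts (Example \ref{ex1}). It needs two derivatives and no invertibility. We do not treat the random coefficients and general mark spaces allowed in \cite{MMT}.
\end{itemize}
The condition is also sufficient, without convexity, when the motion between switches is uncontrolled (Proposition \ref{converse}).

The main new tool is a variation that changes the law of the switches along with the control. Outside the spike, as long as a perturbed rate is at most twice the optimal one, the perturbed system shares the optimal switches, and we pay for this by a change of measure, as in classical intensity control \cite{Br}. All other switches are generated by an independent Poisson measure, and we stop at the first of them. We then compare the perturbed utility with a quadratic polynomial in the state difference. The use of this polynomial is Hu's idea \cite{Hu}.

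Section \ref{s2} sets up the problem. Section \ref{s3} proves the facts about the value function that we need. Section \ref{s4} contains the adjoint equations, the variation, the main theorem and the examples. Section \ref{s5} lists open questions, and two technical proofs are given in Appendix \ref{app}.

\section{Preliminaries}\label{s2}

Fix $T>0$, a separable metric space $U$ and a finite or countable set $\Sb$ of regimes. There are $D$ types of transition, called \emph{channels}. A switch through channel $j$ takes regime $i$ to a given regime $\mathsf n_j(i)$. The data are Borel functions
\begin{gather*}
b,\sigma_l,\gamma_j:[0,T]\times\R^L\times U\times\Sb\to\R^L,\qquad
\lambda_j:[0,T]\times\R^L\times U\times\Sb\to[0,\infty),\\
f:[0,T]\times\R^L\times\R\times\R^d\times\R^D\times U\times\Sb\to\R,\qquad g:\R^L\times\Sb\to\R,
\end{gather*}
where $1\le l\le d$ and $1\le j\le D$. Put $\sigma=(\sigma_1,\dots,\sigma_d)$ and
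\[
F(t,x,y,z,\kappa,u,i)=f(t,x,y,z,\kappa,u,i)+\sum_j\lambda_j(t,x,u,i)\kappa_j .
\]
Throughout we assume the following, with constants $K,m\ge1$.
\begin{description}
\item[(A1)] The functions $b,\sigma_l,\gamma_j,\lambda_j$ are continuous in $u$ and $C^2$ in $x$. Their values at $x=0$ and their first and second derivatives in $x$ are bounded by $K$. Moreover, $\lambda_j\le K$.
\item[(A2)] The function $F$ is continuous in $u$ and $C^2$ in $(x,y,z,\kappa)$, with Hessian $D^2F$, and $g$ is $C^2$ in $x$. Moreover,
\begin{gather*}
|F(t,0,0,0,0,u,i)|+|F_y|+|F_z|\le K,\qquad |F_x|+|D^2F|\le K(1+|x|+|y|+|\kappa|)^m,\\
|g|+|g_x|+|g_{xx}|\le K(1+|x|)^m .
\end{gather*}
\item[(A3)] For each $j$, we have $K^{-1}\lambda_j(t,x,u,i)\le F_{\kappa_j}(t,x,y,z,\kappa,u,i)\le K\lambda_j(t,x,u,i)$.
\end{description}
Assumption (A3) is the usual comparison condition for BSDEs with jumps (see \cite{Ro}). It holds whenever $f$ does not depend on $\kappa$. It is not imposed in \cite{ZL}, but Example \ref{ex1}(c) shows that it cannot simply be dropped. Since $\lambda_j\ge0$, Taylor's formula gives Glaeser's inequality $|\lambda_{j,x}|^2\le2K\lambda_j$ (see \cite{Gl}). Hence
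\begin{equation}\label{gl}
\Big|\sqrt{\lambda_j(t,x,u,i)}-\sqrt{\lambda_j(t,x',u,i)}\Big|\le\sqrt{K/2}\,|x-x'| .
\end{equation}

Constants $C$ and exponents $n$ in estimates may change from line to line. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, $P[\xi]^2=\ip{P\xi}{\xi}$, and $p\cdot\varphi_{xx}=\sum_kp_k\varphi^k_{xx}$ for an $\R^L$-valued function $\varphi$. In integrands and rates, c\`adl\`ag processes stand for their left limits.

An \emph{admissible system} on $[t_0,T]$ consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional Brownian motion $W$ of this filtration, adapted counting processes $\Phi_1,\dots,\Phi_D$ without common jumps, a predictable $U$-valued control $u$, and an adapted c\`adl\`ag process $X=(x,\alpha)$. We require that $x(t_0)$ has all moments, that
\begin{equation}\label{sde}
\mathrm dx=b(t,x,u,\alpha)\dd t+\sigma(t,x,u,\alpha)\dd W+\sum_j\gamma_j(t,x,u,\alpha)\dd\Phi_j ,
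\end{equation}
and that $\alpha$ moves to $\mathsf n_j(\alpha(t-))$ when $\Phi_j$ jumps and is constant otherwise. Finally, $\Phi_j$ must have intensity $\lambda_j(t):=\lambda_j(t,x(t-),u(t),\alpha(t-))$, that is, $\tilde\Phi_j=\Phi_j-\int_{t_0}^\cdot\lambda_j(t)\dd t$ is a martingale. The rates being bounded, the standard estimates give
\begin{equation}\label{mom}
\E_t\sup_{t\le r\le T}|x(r)|^k\le C_k(1+|x(t)|)^k,\qquad k\ge2 .
\end{equation}
A process is called \emph{tempered} if it is bounded by $C(1+|x(t)|)^n$, $\mathrm dt\otimes\mathrm d\PP$-a.e.

The filtration may be larger than that of $(W,\Phi)$. We call a locally square-integrable martingale $M$ with $M(t_0)=0$ \emph{orthogonal} if $[M,W]=0$ and every $[M,\Phi_j]$ is a local martingale. We write $Y\sim(a,Z,\cK)$ if
\[
\mathrm dY=-a\dd t+\sum_lZ_l\dd W_l+\sum_j\cK_j\dd\Phi_j+\mathrm dM
\]
with $M$ orthogonal, $Z$ and $\cK$ predictable, and $\int(|a|+|Z|^2+\sum_j\lambda_j|\cK_j|^2)\dd t<\infty$ a.s. Note that the jump integrals are not compensated here. The recursive utility is the square-integrable solution of
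\begin{equation}\label{bsde}
\mathrm dy=-f(t,x,y,z,\kappa,u,\alpha)\dd t+z\dd W+\kappa\dd\tilde\Phi+\mathrm dM,\qquad y(T)=g(X(T)),
\end{equation}
with $M$ orthogonal. Equivalently, $y\sim(F(t,x,y,z,\kappa,u,\alpha),z,\kappa)$. The process $\kappa_j$ is determined only where $\lambda_j>0$, and by (A3) its other values do not affect the equation. The problem is to minimize $J=\E\,y(0)$ over systems on $[0,T]$ started from a given point $(x_0,i_0)$.

\begin{remark}\label{rZL}
The model of \cite{ZL} has $\Sb=\{e_1,\dots,e_D\}$, $\mathsf n_j\equiv e_j$ and $\lambda_j(t,x,u,e_i)=\lambda_{ij}1_{\{i\ne j\}}$. Its drift is our $b+\sum_j\lambda_j\gamma_j$, and $M=0$. Semi-Markov switching with controlled hazard rates satisfying (A1) is also included: the time since the last switch is a component of $x$, which $\gamma_j$ resets to zero.
\end{remark}

\begin{lemma}\label{prod}
\emph{(i)} Let $Y\sim(a,Z,\cK)$ and $Y'\sim(a',Z',\cK')$ be scalar. Suppose that $Y'$ has no orthogonal part and that $\cK'$ is locally bounded. Then
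\[
YY'\sim\Big(aY'+a'Y-\ip{Z}{Z'},\ ZY'+Z'Y,\ \big((Y+\cK_j)(Y'+\cK'_j)-YY'\big)_j\Big).
\]
\emph{(ii)} Let $\rho_j$ be predictable with values in $[0,2]$, and let $\mathrm d\cL=\cL\sum_j(\rho_j-1)\dd\tilde\Phi_j$, $\cL(t_0)=1$. Then every moment of $\cL(T)$ is bounded independently of $\rho$, and $\mathrm d\QQ=\cL(T)\dd\PP$ is a probability measure. Under $\QQ$, $W$ is a Brownian motion, $\Phi_j$ has intensity $\rho_j\lambda_j$, and orthogonal local martingales remain orthogonal local martingales.
\end{lemma}

\begin{proof}
If $M$ is orthogonal, so is $[M,\Phi_j]$. Indeed, its quadratic variation is at most $[M]$, and $[[M,\Phi_j],\Phi_k]=1_{\{j=k\}}[M,\Phi_j]$. Now (i) is integration by parts, the orthogonal part of $YY'$ being $\int Y'\dd M+\sum_j\int\cK_j'\dd[M,\Phi_j]$.

In (ii), $0\le\cL\le e^{DKT}2^{\sum_j\Phi_j(T)}$, and counting processes with bounded intensity have all exponential moments. The claims on $W$ and $\Phi$ are Girsanov's theorem \cite[Section III.3]{JS}. If $M$ is orthogonal, then $[M,\cL]$, and hence $M\cL$, is a $\PP$-local martingale. So $M$ is a $\QQ$-local martingale, and it is locally square integrable because $\cL$ is locally bounded. The same applies to $[M,\Phi_j]$.
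\end{proof}

The next estimate is proved in Appendix \ref{app}.

\begin{lemma}\label{est}
Let $G$ be a progressively measurable, possibly vector-valued generator with
\[
|G(t,y,z,\kappa)-G(t,y',z',\kappa')|\le C\Big(|y-y'|+|z-z'|+\sum_j\lambda_j(t)|\kappa_j-\kappa_j'|\Big).
\]
Let $\zeta$ be $\mathcal F_T$-measurable, put $\Theta_t=|\zeta|+\int_t^T|G(r,0,0,0)|\dd r$, and suppose $\Theta_{t_0}\in L^2$. Then the equation $Y\sim(G(\cdot,Y,Z,\cK),Z,\cK)$, $Y(T)=\zeta$, has a unique square-integrable solution, and
\begin{equation}\label{lk}
\E_t\Big[\sup_{t\le r\le T}|Y(r)|^k+\Big(\int_t^T|Z|^2\dd r\Big)^{k/2}\Big]\le C_k\,\E_t\Theta_t^k,\qquad k\ge2 .
\end{equation}
If $Y$ is tempered, so is $\cK_j1_{\{\lambda_j>0\}}$.
\end{lemma}

By \eqref{mom} and \eqref{lk}, the utility $y$ is tempered, with constants independent of the system. For stopping times $\tau_1\le\tau_2\le T$ and $\zeta\in L^2(\mathcal F_{\tau_2})$, let $\cE_{\tau_1,\tau_2}[\zeta]$ be the value at $\tau_1$ of the solution of the equation in \eqref{bsde} with terminal condition $y(\tau_2)=\zeta$.

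\begin{lemma}\label{lin}
Consider an admissible system and a stopping time $\tau\le T$. Suppose that on $[t_0,\tau]$
\[
Y\sim\big(F(t,x,Y,Z,\cK,u,\alpha),Z,\cK\big),\qquad Y'\sim\big(F(t,x,Y',Z',\cK',u,\alpha)-R,Z',\cK'\big),
\]
where $\sup|Y|$, $\sup|Y'|$ and $\int|R|\dd t$ belong to $L^2$. Then there is a process $\chi>0$ such that
\begin{equation}\label{dual}
Y(t_0)-Y'(t_0)=\E_{t_0}\Big[\chi(\tau)\big(Y(\tau)-Y'(\tau)\big)+\int_{t_0}^\tau\chi R\dd t\Big].
\end{equation}
The $k$-th moments of $\sup\chi$ and $\sup\chi^{-1}$ are bounded in terms of $k,K,D,T$ only.
\end{lemma}

\begin{proof}
By (A2) and (A3), the difference of the two values of $F$ is
\[
a(Y-Y')+\ip{\beta}{Z-Z'}+\sum_jc_j\lambda_j(\cK_j-\cK'_j)
\]
with predictable coefficients satisfying $|a|,|\beta|\le K$ and $K^{-1}\le c_j\le K$. Let $\chi(t_0)=1$ and $\mathrm d\chi=\chi\,(a\dd t+\beta\dd W+\sum_j(c_j-1)\dd\tilde\Phi_j)$. The exponential formula gives positivity and the moment bounds. By Lemma \ref{prod}(i), $\chi(Y-Y')+\int\chi R\dd t$ is a local martingale. Its supremum is integrable, so it is a martingale.
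\end{proof}

The same martingale shows that each $\cE_{\tau_1,\tau_2}$ is monotone.

\section{The value function}\label{s3}

Our variation changes the probability measure. We must therefore show that an optimal control cannot be improved by moving to another probability space. We use the classical method of piecewise constant controls (see \cite{Kr}).

A \emph{basis} is a filtered probability space with a Brownian motion $W$ and Poisson random measures $N_1,\dots,N_D$ on $(t_0,T]\times(0,K]$ with Lebesgue intensity. They are mutually independent, and their increments after $t$ are independent of $\mathcal F_t$. On a basis, a predictable control and an initial value determine a unique admissible system with
\begin{equation}\label{thin}
\Phi_j(\mathrm dt)=N_j\big(\mathrm dt,(0,\lambda_j(t)]\big).
\end{equation}
It is constructed by solving \eqref{sde} between the finitely many points of $N$. The converse is the well-known Poisson embedding (see \cite{BM}).

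\begin{lemma}\label{emb}
The probability space of any admissible system can be extended to a basis on which \eqref{thin} holds, in such a way that martingales remain martingales. In particular, solutions of BSDEs are unchanged.
\end{lemma}

\begin{proof}
Adjoin independent Poisson measures $N'_j$ and independent variables $\upsilon_n$, uniform on $(0,1)$. Reveal $N'$ progressively, and reveal $\upsilon_n$ at the $n$-th jump time $T_n$ of $\sum_j\Phi_j$. Given $\mathcal F_t$, the new information up to $t$ is independent of $\mathcal F_T$, so martingales are preserved. Let $N_j$ consist of the points $(T_n,\upsilon_n\lambda_j(T_n))$ for which $\Phi_j$ jumps at $T_n$, and of the points $(t,e)$ of $N'_j$ with $e>\lambda_j(t)$. The two parts have compensators $1_{\{e\le\lambda_j(t)\}}\dd t\dd e$ and $1_{\{e>\lambda_j(t)\}}\dd t\dd e$. Thus $(W,N)$ has the required deterministic characteristics, and it forms a basis by \cite[Section II.4]{JS}.
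\end{proof}

Let $\mathcal C$ be the class of functions $\phi:\R^L\times\Sb\to\R$ that have polynomial growth and are uniformly continuous in $x$ on bounded sets, both uniformly in $i$. It contains $g$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{stab}
Let $\phi\in\mathcal C$. For each $n$, let $(X_n,u_n)$ and $(X_n',u_n')$ be systems given by \eqref{thin} on a common basis and a common interval $[t_n,t_n']$. Suppose that they start in the same regime, and that their initial states are bounded in every $L^k$ with difference tending to zero in probability. Assume either that
\begin{itemize}
\item[\emph{(a)}] $u_n'=u_n$ for all $n$, or that
\item[\emph{(b)}] the basis, the interval and $(X_n,u_n)=(X,u)$ do not depend on $n$, and $u_n'\to u$ in $\mathrm dt\otimes\mathrm d\PP$-measure.
\end{itemize}
Then $\cE_{t_n,t_n'}[\phi(X_n(t_n'))]-\cE'_{t_n,t_n'}[\phi(X'_n(t_n'))]\to0$ in $L^2$, where $\cE$ and $\cE'$ refer to the two systems.
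\end{lemma}

A \emph{step policy} from time $t$ consists of a partition $t=t_0<\dots<t_n=T$ and Borel maps $a_k:\R^L\times\Sb\to U$ with finite range. It prescribes $u=a_k(X(t_k))$ on $(t_k,t_{k+1}]$. For a deterministic initial value, the state and the utility can be constructed in the filtration generated by the increments of $(W,N)$. Hence the cost $y(t)$ is deterministic and does not depend on the basis. Define $V(T,\cdot)=g$ and
\[
V(t,x,i)=\inf\{\text{cost of a step policy started from }(t,x,i)\}.
\]

\begin{proposition}\label{dpp}
The function $V$ has polynomial growth in $x$ and is uniformly continuous in $(t,x)$ on bounded sets, both uniformly in $i$. For every admissible system on $[t_0,T]$ and all stopping times $t_0\le\tau_1\le\tau_2\le T$,
\begin{equation}\label{sub}
V(\tau_1,X(\tau_1))\le\cE_{\tau_1,\tau_2}\big[V(\tau_2,X(\tau_2))\big].
\end{equation}
In particular, $V(0,x_0,i_0)$ is the infimum of $J$ over all admissible systems.
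\end{proposition}

\begin{proof}
By Lemma \ref{emb} we may work on a basis. The growth bound follows from Lemma \ref{est}.

\emph{Step 1: continuity in $x$.} For $\phi\in\mathcal C$ and $v\in U$, let $\cT^v_{t,t'}\phi(x,i)$ be the number $\cE_{t,t'}[\phi(X(t'))]$ for the constant control $v$ and $X(t)=(x,i)$. By Lemmas \ref{est} and \ref{stab}(a), $\cT^v_{t,t'}\phi\in\mathcal C$. For this control and a random initial value,
\begin{equation}\label{markov}
\cE_{t,t'}[\phi(X(t'))]=(\cT^v_{t,t'}\phi)(X(t)).
\end{equation}
This follows from uniqueness when $X(t)$ takes countably many values, and then from Lemma \ref{stab}(a) in general.

Given a partition $\pi=\{t_0,\dots,t_n\}$ of $[t,T]$ and a finite set $U_0\subset U$, put
\[
\phi_n=g,\qquad \phi_k=\min_{v\in U_0}\cT^v_{t_k,t_{k+1}}\phi_{k+1},\qquad V^{\pi,U_0}=\phi_0 .
\]
By \eqref{markov}, monotonicity and backward induction, $V^{\pi,U_0}(x,i)$ is the least cost among predictable $U_0$-valued controls that are constant on the intervals of $\pi$, and a step policy attains it. Thus $V(t,\cdot)$ is the infimum of these functions, which decrease as $\pi$ and $U_0$ grow. By Lemma \ref{stab}(a) with $\phi=g$, they are equicontinuous on bounded sets, uniformly in $t,\pi,U_0,i$. Hence $V(t,\cdot)\in\mathcal C$ uniformly in $t$. Using a countable dense set of points $(x,i)$, we also see that $V(t,\cdot)$ is the pointwise limit of a decreasing sequence of these functions.

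\emph{Step 2: deterministic times.} Let $t<t'$. Using $v$ on $(t,t']$ and then an optimal policy for $(\pi,U_0)$ on $[t',T]$ gives $V(t,\cdot)\le\cT^v_{t,t'}V^{\pi,U_0}$. Passing to the limit by Lemma \ref{lin}, we get $V(t,\cdot)\le\cT^v_{t,t'}V(t',\cdot)$. With \eqref{markov}, this proves \eqref{sub} for deterministic times and for predictable controls that are finitely valued and constant on the intervals of a partition. Such controls are dense for convergence in measure, because $U$ is separable and rectangles generate the predictable $\sigma$-field. Lemma \ref{stab}(b) extends the inequality to all controls.

\emph{Step 3: continuity in $t$.} Follow any step policy from $(t,x,i)$ with $|x|\le R$. A switch occurs in $(t,t']$ with probability at most $DK(t'-t)$, and $\E|x(t')-x|^2\le C_R(t'-t)$. In the BSDE with terminal value $V(t',X(t'))$ we have $\E\int_t^{t'}|f|\dd r\le C_R\sqrt{t'-t}$ by Lemma \ref{est}. By Step 1 there is therefore a modulus $w_R$ with
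\[
\big|\cE_{t,t'}[V(t',X(t'))]-V(t',x,i)\big|\le w_R(t'-t).
\]
By Step 2, $\cE_{t,t'}[V(t',X(t'))]$ lies between $V(t,x,i)$ and the cost of the policy. Choosing nearly optimal policies gives $|V(t,x,i)-V(t',x,i)|\le w_R(t'-t)$.

\emph{Step 4: stopping times.} Backward induction extends \eqref{sub} to stopping times with values in a finite grid. Approximate $\tau_1$ and $\tau_2$ from above on dyadic grids. The process $V(t,X(t))$ is c\`adl\`ag and tempered. So the terminal values converge in $L^2$, and the solutions of the stopped BSDEs converge in $L^2$, uniformly in time, by \eqref{lk} applied to their differences. Right-continuity now gives \eqref{sub}.
\end{proof}

We call a system started from $(0,x_0,i_0)$ \emph{optimal} if $J=V(0,x_0,i_0)$. By Proposition \ref{dpp}, a minimizer over any class of systems that realizes all step policies is optimal. This applies to the predictable controls on a fixed basis (the strong formulation), to all admissible systems (the weak formulation), and to the predictable controls in the setting of \cite{ZL}.

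For a system $(\bar X,\bar u)$ with utility $(\bar y,\bar z,\bar\kappa)$ and for $v\in U$, put
\begin{equation}\label{kv}
\kappa^v_j(t)=V\big(t,\ \bar x(t-)+\gamma_j(t,\bar x(t-),v,\bar\alpha(t-)),\ \mathsf n_j(\bar\alpha(t-))\big)-\bar y(t-).
\end{equation}

\begin{corollary}\label{ident}
For an optimal system, $\bar y(t)=V(t,\bar X(t))$ for all $t$, a.s. Moreover, $\bar\kappa_j(t)=\kappa_j^{\bar u(t)}(t)$ a.e.\ on $\{\lambda_j(t)>0\}$.
\end{corollary}

\begin{proof}
By \eqref{sub}, $V(t,\bar X(t))\le\bar y(t)$ and $V(0,x_0,i_0)\le\cE_{0,t}[V(t,\bar X(t))]\le\bar y(0)$. Optimality turns the last two inequalities into equalities. Lemma \ref{lin} gives $\E[\chi(t)(\bar y(t)-V(t,\bar X(t)))]=0$ with $\chi>0$, and the first claim follows by right-continuity. Thus $\Delta\bar y=\kappa_j^{\bar u}$ at the jumps of $\bar\Phi_j$. The second claim follows because $\int\bar\kappa_j\lambda_j\dd t$ is the compensator of $\int\Delta\bar y\dd\bar\Phi_j$.
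\end{proof}

\section{Optimal control for recursive utilities}\label{s4}

Fix an optimal system $(\bar X,\bar u,\bar\Phi)$. In view of Corollary \ref{ident}, we choose the version
\begin{equation}\label{version}
\bar\kappa_j(t):=\kappa_j^{\bar u(t)}(t)\qquad\text{everywhere, including where }\lambda_j(t)=0 .
\end{equation}
This choice does not affect \eqref{bsde}, but it can affect $F_{xx}$. For $\varphi=b,\sigma_l,\gamma_j$, $\xi\in\R^L$ and $v\in U$, write
\[
\delta\varphi(\xi,v)=\varphi(t,\bar x+\xi,v,\bar\alpha)-\varphi(t,\bar x,\bar u,\bar\alpha),\qquad\delta\varphi(v)=\delta\varphi(0,v).
\]
Derivatives without arguments are evaluated along the optimal system, and $\bar F=F(t,\bar x,\bar y,\bar z,\bar\kappa,\bar u,\bar\alpha)$. The first- and second-order adjoint equations are
\begin{align}
\mathrm dp&=-A\dd t+\sum_lq_l\dd W_l+\sum_js_j\dd\bar\Phi_j+\mathrm dM^p,& p(T)&=g_x(\bar X(T)),\label{adj1}\\
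\mathrm dP&=-B\dd t+\sum_lQ_l\dd W_l+\sum_jS_j\dd\bar\Phi_j+\mathrm dM^P,& P(T)&=g_{xx}(\bar X(T)).\label{adj2}
\end{align}
Here $p$ is $\R^L$-valued, $P$ takes values in the symmetric matrices, and $M^p,M^P$ are orthogonal. To define the generators, put
\begin{gather*}
\Gamma_j=I+\gamma_{j,x},\qquad \beta_l=\sigma_{l,x}^\top p+q_l,\qquad c_j=\Gamma_j^\top(p+s_j)-p,\\
\Xi\xi=\big(\xi,\ \ip p\xi,\ (\ip{\beta_l}\xi)_l,\ (\ip{c_j}\xi)_j\big).
\end{gather*}
Then
\begin{align*}
A={}&b_x^\top p+\sum_l\sigma_{l,x}^\top q_l+F_x+F_yp+\sum_lF_{z_l}\beta_l+\sum_jF_{\kappa_j}c_j,\\
B={}&p\cdot b_{xx}+Pb_x+b_x^\top P+\sum_l\big(q_l\cdot\sigma_{l,xx}+\sigma_{l,x}^\top P\sigma_{l,x}+Q_l\sigma_{l,x}+\sigma_{l,x}^\top Q_l\big)\\
&+\Xi^\top D^2F\,\Xi+F_yP+\sum_lF_{z_l}\big(p\cdot\sigma_{l,xx}+P\sigma_{l,x}+\sigma_{l,x}^\top P+Q_l\big)\\
&+\sum_jF_{\kappa_j}\big((p+s_j)\cdot\gamma_{j,xx}+\Gamma_j^\top(P+S_j)\Gamma_j-P\big).
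\end{align*}
Since $F=f+\sum_j\lambda_j\kappa_j$, the state dependence of the rates adds to $A$ and $B$, respectively, the terms
\begin{equation}\label{new}
\sum_j\bar\kappa_j\lambda_{j,x}\qquad\text{and}\qquad\sum_j\big(\bar\kappa_j\lambda_{j,xx}+\lambda_{j,x}c_j^\top+c_j\lambda_{j,x}^\top\big).
\end{equation}
We set $s_j=0$ and $S_j=0$ where $\lambda_j(t)=0$.

\begin{lemma}\label{adj}
Equations \eqref{adj1} and \eqref{adj2} have unique square-integrable solutions. The processes $p,s,P,S$ are tempered, and $\int_0^T(|\bar z|^2+|q|^2+|Q|^2)\dd t$ has all moments.
\end{lemma}

\begin{proof}
By (A1)--(A3), both generators satisfy the Lipschitz condition of Lemma \ref{est}. As $\bar y$ and $\bar\kappa$ are tempered, so are $F_x$ and $D^2F$. Lemma \ref{est} and \eqref{mom} show that $p$, $s$ and $\E_t(\int_t^T(|\bar z|^2+|q|^2)\dd r)^k$ are tempered for all $k$. At $(P,Q,S)=0$ we have $|B|\le C(1+|\bar x|)^n(1+|q|^2)$. The conditional Cauchy--Schwarz inequality and Lemma \ref{est} then give the claims on $(P,Q,S)$.
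\end{proof}

Define the Hamiltonian
\begin{equation}\label{H}
\begin{split}
\HH(t,v)={}&\ip{p}{b(t,\bar x,v,\bar\alpha)}+\sum_l\ip{q_l}{\sigma_l(t,\bar x,v,\bar\alpha)}+\frac12\sum_lP[\delta\sigma_l(v)]^2\\
&+\sum_j\lambda_j(t,\bar x,v,\bar\alpha)\,\kappa^v_j(t)+f\big(t,\bar x,\bar y,\bar z+\delta\sigma(v)^\top p,\kappa^v(t),v,\bar\alpha\big).
\end{split}
\end{equation}

\paragraph{The variation.}
Fix $v\in U$ and $t_*\in[0,T)$, and let $h(t)=\HH(t,v)-\HH(t,\bar u(t))$. This is a predictable process. For small $\ep>0$, let $E_\ep\subset(t_*,t_*+\ep]\times\Omega$ be predictable. Put $u^\ep=v$ on $E_\ep$ and $u^\ep=\bar u$ elsewhere. Let $\hat x$ solve
\begin{equation}\label{shadow}
\mathrm d\hat x=b(t,\hat x,u^\ep,\bar\alpha)\dd t+\sigma(t,\hat x,u^\ep,\bar\alpha)\dd W+\sum_j\gamma_j(t,\hat x,\bar u,\bar\alpha)\dd\bar\Phi_j,\qquad\hat x(0)=x_0 .
\end{equation}
Set $\xi^\ep=\hat x-\bar x$ and $\xi^*=\sup_t|\xi^\ep(t)|$. The jump term in \eqref{shadow} uses $\bar u$ and $\bar\Phi$, so the jump coefficients of $\xi^\ep$ are bounded by $K|\xi^\ep|$. Its other coefficients are bounded by $C|\xi^\ep|+C(1+|\bar x|)1_{E_\ep}$. The Burkholder--Davis--Gundy and Gronwall inequalities therefore give
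\begin{equation}\label{xi}
\E(\xi^*)^k\le C_k\ep^{k/2},\qquad k\ge2 .
\end{equation}

The pair $(\hat x,\bar\alpha)$ is not yet admissible: its rates should be $\hat\lambda_j(t)=\lambda_j(t,\hat x,u^\ep,\bar\alpha)$, and its jumps in $E_\ep$ should use $v$. We say that channel $j$ is \emph{shared} on the predictable set
\[
\mathcal A_j=\big\{(t,\omega)\notin E_\ep:\ \lambda_j(t)>0,\ \hat\lambda_j(t)\le2\lambda_j(t)\big\},
\]
and \emph{free} elsewhere. Put
\[
\rho_j=1_{\mathcal A_j}\hat\lambda_j/\lambda_j\in[0,2],\qquad\nu_j=1_{\mathcal A_j^c}\hat\lambda_j,\qquad\text{so that}\quad\rho_j\lambda_j+\nu_j=\hat\lambda_j .
\]
Take the product with a space carrying independent Poisson measures $N'_j$ on $(0,T]\times(0,K]$. Martingales are preserved. Almost surely, a c\`adl\`ag process on the original space does not jump at any point of $N'$. Let $\Psi_j(\mathrm dt)=N'_j(\mathrm dt,(0,\nu_j(t)])$, and let $\tau$ be the first jump time of $\sum_j\Psi_j$, with $\tau=\infty$ if there is none.

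Let $\cL$ and $\QQ=\QQ^\ep$ be given by Lemma \ref{prod}(ii) for $\bar\Phi$ and $\rho$, and complete the filtration under $\QQ$. Compensated integrals against $N'$ are orthogonal, so $(W,N')$ is a basis under $\QQ$. Define a system with control $u^\ep$ as follows. Set $\Phi^\ep=\bar\Phi+\Psi$ on $[0,\tau\wedge T]$ and $X^\ep=(\hat x,\bar\alpha)$ before $\tau$. At $\tau$, let $X^\ep$ make the switch prescribed by \eqref{sde} with control $u^\ep$. After $\tau$, continue by \eqref{thin} with $N'$.

Under $\QQ$, the process $\bar\Phi_j$ jumps only on $\mathcal A_j$, where $u^\ep=\bar u$. Hence $X^\ep$ solves \eqref{sde}. Up to $\tau$, the intensity of $\Phi_j^\ep$ is $\rho_j\lambda_j+\nu_j=\hat\lambda_j$. Thus \emph{$(X^\ep,u^\ep,\Phi^\ep)$ is an admissible system under $\QQ$.}

\paragraph{The expansion.}
For $\xi\in\R^L$ and $w\in U$, put $\xi_j=\xi+\delta\gamma_j(\xi,\bar u)$ and define the predictable functions
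\begin{align*}
\mathsf y(\xi)&=\bar y+\ip p\xi+\tfrac12P[\xi]^2,\\
\mathsf z_l(\xi,w)&=\bar z_l+\ip{p+P\xi}{\delta\sigma_l(\xi,w)}+\ip{q_l}\xi+\tfrac12Q_l[\xi]^2,\\
\mathsf k_j(\xi)&=\bar y+\bar\kappa_j+\ip{p+s_j}{\xi_j}+\tfrac12(P+S_j)[\xi_j]^2-\mathsf y(\xi),\\
\mathsf v_j(\xi,w)&=V\big(t,\bar x+\xi+\gamma_j(t,\bar x+\xi,w,\bar\alpha),\mathsf n_j(\bar\alpha)\big)-\mathsf y(\xi),\\
\mathsf a(\xi,w)&=\bar F+\ip A\xi+\tfrac12B[\xi]^2-\ip{p+P\xi}{\delta b(\xi,w)}\\
&\qquad-\sum_l\Big(\ip{q_l+Q_l\xi}{\delta\sigma_l(\xi,w)}+\tfrac12P[\delta\sigma_l(\xi,w)]^2\Big).
\end{align*}
Consider the c\`adl\`ag process $\eta=\bar y+\ip p{\xi^\ep}+\frac12P[\xi^\ep]^2$. Lemma \ref{prod}(i) gives, relative to $\bar\Phi$ and $\PP$,
\begin{equation}\label{eta}
\eta\sim\big(\mathsf a(\xi^\ep,u^\ep),\ \mathsf z(\xi^\ep,u^\ep),\ \mathsf k(\xi^\ep)\big).
\end{equation}
Let $\hat\kappa_j=\mathsf k_j(\xi^\ep)$ on $\mathcal A_j$ and $\hat\kappa_j=\mathsf v_j(\xi^\ep,u^\ep)$ off $\mathcal A_j$. Define the errors
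\[
R^\ep=F\big(t,\hat x,\mathsf y(\xi^\ep),\mathsf z(\xi^\ep,u^\ep),\hat\kappa,u^\ep,\bar\alpha\big)-\mathsf a(\xi^\ep,u^\ep),\qquad G^\ep=g(\hat x(T),\bar\alpha(T))-\eta(T).
\]

\begin{lemma}\label{rem}
For every $k\ge1$,
\[
\Big\||G^\ep|+\int_0^T|R^\ep-h1_{E_\ep}|\dd t\Big\|_{L^k(\PP)}=o(\ep).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ denote a random variable of the form $C(1+\sup|\bar x|+\xi^*)^n$, and put $\mu=1+|q|+|Q|$. By \eqref{xi} and Lemma \ref{adj}, the variables $\Lambda$, $\xi^*/\sqrt\ep$ and $\int_0^T\mu^2\dd t$ are bounded in every $L^k$, uniformly in $\ep$. Each upper bound below, divided by $\ep$, is then bounded in every $L^k$. So it suffices to show that these quotients tend to zero in probability.

Let $\varpi$ be $\xi^*$ plus the supremum of $|V(t,x,i)-V(t,x',i)|$ over all $t,i$ and all $x,x'$ with
\[
|x|,|x'|\le(1+K)(1+\sup|\bar x|+\xi^*),\qquad|x-x'|\le(1+K)\xi^* .
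\]
By Proposition \ref{dpp}, $\varpi\le\Lambda$ and $\varpi\to0$ in probability. For a.e.\ $t$ and all $w\in U$,
\begin{equation}\label{osc}
|\mathsf v_j(\xi^\ep,w)-\kappa_j^w|+|\mathsf k_j(\xi^\ep)-\bar\kappa_j|\le\Lambda\varpi .
\end{equation}

\emph{The terminal error.} By Taylor's formula,
\[
|G^\ep|\le(\xi^*)^2\sup_{|\xi|\le\xi^*}\big|g_{xx}(\bar x(T)+\xi,\bar\alpha(T))-g_{xx}(\bar X(T))\big| .
\]
The supremum is at most $\Lambda$ and tends to zero in probability.

\emph{The error outside $E_\ep$.} Consider the $C^2$ function of $\xi$
\[
R^0(t,\xi)=F\big(t,\bar x+\xi,\mathsf y(\xi),\mathsf z(\xi,\bar u),\mathsf k(\xi),\bar u,\bar\alpha\big)-\mathsf a(\xi,\bar u),
\]
which does not depend on $\ep$. At $\xi=0$, the derivative of $(\bar x+\xi,\mathsf y,\mathsf z,\mathsf k)$ is $\Xi$. The Hessians of $\mathsf y$, $\mathsf z_l$ and $\mathsf k_j$ are the factors of $F_y$, $F_{z_l}$ and $F_{\kappa_j}$ in $B$. The gradient of $\mathsf a$ is $A-b_x^\top p-\sum_l\sigma_{l,x}^\top q_l$, and its Hessian is $B$ minus the first line of the formula for $B$. It follows that $R^0$ and its first two derivatives vanish at $\xi=0$.

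Put $o(t,r)=\sup_{|\xi|\le r}|D^2_\xi R^0(t,\xi)|$. By (A1)--(A3) and Lemma \ref{adj}, $o(t,r)\le C(1+|\bar x|+r)^n\mu^2$. Dominated convergence gives $\int_0^To(t,r)\dd t\downarrow0$ a.s.\ as $r\downarrow0$. Therefore, in the bound
\[
\int_0^T|R^0(t,\xi^\ep)|\dd t\le(\xi^*)^2\int_0^To(t,\xi^*)\dd t ,
\]
the last integral is at most $\Lambda\int_0^T\mu^2\dd t$ and tends to zero in probability.

Outside $E_\ep$, the quantities $R^\ep$ and $R^0(t,\xi^\ep)$ differ only through the free channels. For such a channel $\lambda_j\le\hat\lambda_j/2$. So \eqref{gl} gives $(1-2^{-1/2})\hat\lambda_j^{1/2}\le C|\xi^\ep|$, that is, $\hat\lambda_j\le C|\xi^\ep|^2$. By (A3), \eqref{version} and \eqref{osc},
\[
|R^\ep-R^0(t,\xi^\ep)|\le K\sum_{j\ \mathrm{free}}\hat\lambda_j\,|\mathsf v_j(\xi^\ep,\bar u)-\mathsf k_j(\xi^\ep)|\le\Lambda\varpi(\xi^*)^2 .
\]

\emph{The error on $E_\ep$.} Here all channels are free, and
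\[
h=F\big(t,\bar x,\mathsf y(0),\mathsf z(0,v),\kappa^v,v,\bar\alpha\big)-\mathsf a(0,v).
\]
We have $|A|\le\Lambda\mu$, $|B|\le\Lambda\mu^2$ and $|\mathsf z(\xi^\ep,v)-\mathsf z(0,v)|\le\Lambda\mu\xi^*$. With (A2), (A3) and \eqref{osc}, this yields $|R^\ep-h|\le\Lambda(\varpi+\mu\xi^*+\mu^2(\xi^*)^2)$. Put $I_\ep=\int_{t_*}^{t_*+\ep}\mu^2\dd t$, which tends to zero a.s. Then
\[
\frac1\ep\int_0^T1_{E_\ep}|R^\ep-h|\dd t\le\Lambda\Big(\varpi+\frac{\xi^*}{\sqrt\ep}\,I_\ep^{1/2}+\frac{(\xi^*)^2}{\ep}\,I_\ep\Big),
\]
and the right-hand side tends to zero in probability.
\end{proof}

We can now derive the variational inequality.

\begin{lemma}\label{varin}
There are processes $\chi^\ep>0$, with all $\QQ^\ep$-moments of $\sup\chi^\ep$ and $\sup(\chi^\ep)^{-1}$ bounded uniformly in $\ep$, such that
\[
\liminf_{\ep\downarrow0}\ \frac1\ep\,\E^{\QQ^\ep}\int_0^{\tau\wedge T}\chi^\ep\,h\,1_{E_\ep}\dd t\ge0 .
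\]
\end{lemma}

\begin{proof}
We work under $\QQ$ with the system $(X^\ep,u^\ep,\Phi^\ep)$ on $[0,\tau\wedge T]$. Put
\[
Y(t)=\cE_{t,\tau\wedge T}\big[V(\tau\wedge T,X^\ep(\tau\wedge T))\big],\qquad Y'=\eta+\sum_j\int_0^\cdot\mathsf v_j(\xi^\ep,u^\ep)\dd\Psi_j .
\]
By Proposition \ref{dpp} and Corollary \ref{ident}, $Y(0)\ge V(0,x_0,i_0)=\bar y(0)=Y'(0)$.

The process $\bar\Phi_j$ jumps only on $\mathcal A_j$, and $\Psi_j$ only off $\mathcal A_j$. Hence $\mathsf k_j\dd\bar\Phi_j+\mathsf v_j\dd\Psi_j=\hat\kappa_j\dd\Phi_j^\ep$. The orthogonal part in \eqref{eta} stays orthogonal under $\QQ$ by Lemma \ref{prod}(ii), and it has no common jumps with $\Psi$. Thus, relative to $\Phi^\ep$,
\[
Y'\sim\big(F(t,x^\ep,Y',\mathsf z(\xi^\ep,u^\ep),\hat\kappa,u^\ep,\alpha^\ep)-R^\ep,\ \mathsf z(\xi^\ep,u^\ep),\ \hat\kappa\big).
\]
On $\{\tau\le T\}$ the process $\eta$ does not jump at $\tau$, so $Y'(\tau)=V(\tau,X^\ep(\tau))=Y(\tau)$. On $\{\tau>T\}$ we have $Y(T)-Y'(T)=G^\ep$. The variables $\sup|Y'|$ and $\int|R^\ep|\dd t$ have all moments under $\PP$, hence under $\QQ$. Lemma \ref{lin} therefore gives
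\[
0\le\E^{\QQ}\Big[\chi^\ep(\tau\wedge T)\,G^\ep1_{\{\tau>T\}}+\int_0^{\tau\wedge T}\chi^\ep R^\ep\dd t\Big].
\]
Let $\zeta_\ep$ be the random variable estimated in Lemma \ref{rem}. Then
\[
\E^\QQ[\zeta_\ep\sup\chi^\ep]\le\big(\E^\QQ\sup(\chi^\ep)^2\big)^{1/2}\big(\E\cL(T)^2\big)^{1/4}\|\zeta_\ep\|_{L^4(\PP)}=o(\ep),
\]
and the claim follows.
\end{proof}

This brings us to the maximum principle.

\begin{theorem}\label{main}
Assume \emph{(A1)--(A3)}. Let $\bar u$ be an optimal predictable control, in the strong or the weak formulation, with state $\bar X$ and utility $(\bar y,\bar z,\bar\kappa)$, where $\bar\kappa$ is chosen as in \eqref{version}. Let $(p,q,s)$ and $(P,Q,S)$ solve \eqref{adj1} and \eqref{adj2}. Then, outside one $\mathrm dt\otimes\mathrm d\PP$-null set,
\begin{equation}\label{mp}
\HH(t,v)\ge\HH(t,\bar u(t))\qquad\text{for all }v\in U,
\end{equation}
where $\HH$ is given by \eqref{H} and \eqref{kv}.
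\end{theorem}

\begin{proof}
Since $\HH$ is continuous in $v$ and $U$ is separable, it suffices to treat a fixed $v$. Suppose that $\mathcal B=\{h\le-a\}$ has positive measure for some $a>0$. Choose a Lebesgue point $t_*<T$ of $t\mapsto\PP(h(t)\le-a)$ at which this function has a value $\vartheta>0$. Take $E_\ep=\mathcal B\cap((t_*,t_*+\ep]\times\Omega)$.

On $[0,t_*]$ we have $\xi^\ep=0$, so $\nu=0$ and $\cL=1$ there. With $\PP$-probability at least $1-2DK\ep$, neither $\bar\Phi$ nor $N'$ has a point in $(t_*,t_*+\ep]$. On that event $\tau>t_*+\ep$, and $\cL\ge e^{-DK\ep}$ up to time $t_*+\ep$. Hence, for small $\ep$,
\[
\E^\QQ\int_0^{\tau\wedge T}1_{E_\ep}\dd t\ge e^{-DK\ep}\int_{t_*}^{t_*+\ep}\big(\PP(h(t)\le-a)-2DK\ep\big)\dd t\ge\frac{\vartheta\ep}2 .
\]
By the Cauchy--Schwarz inequality,
\[
\frac{\vartheta^2\ep^2}4\le\ep\,\E^\QQ\big[\sup(\chi^\ep)^{-1}\big]\ \E^\QQ\int_0^{\tau\wedge T}\chi^\ep1_{E_\ep}\dd t .
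\]
So $\E^\QQ\int_0^{\tau\wedge T}\chi^\ep h1_{E_\ep}\dd t\le-c\ep$ with $c>0$ independent of $\ep$. This contradicts Lemma \ref{varin}.
\end{proof}

The theorem can often be applied without computing $V$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that each function $\lambda_j(t,\cdot,\cdot,i)$ is either everywhere positive or identically zero. Then the adjoint equations are determined by the solutions of \eqref{sde} and \eqref{bsde} alone. Moreover:
\begin{itemize}
\item[\emph{(i)}] If $\gamma$ does not depend on $u$, then \eqref{mp} holds with $\kappa^v$ replaced by the process $\bar\kappa$ from \eqref{bsde}.
\item[\emph{(ii)}] In general, $\HH(t,\bar u(t))$ can be computed from $\bar\kappa$, and \eqref{mp} remains true if $V$ is replaced on the left-hand side by any upper bound, such as the cost of a chosen continuation.
\end{itemize}
\end{corollary}

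\begin{proof}
If $\lambda_j(t,\cdot,\cdot,i)\equiv0$, then $F$ and its derivatives do not depend on $\kappa_j$ at $(t,i)$, by (A3). For the other channels Corollary \ref{ident} applies. In case (i), $\kappa^v=\kappa^{\bar u}$. For (ii), use that $F$ is nondecreasing in $\kappa$.
\end{proof}

\begin{remark}\label{compare}
For $\lambda\equiv0$, \eqref{mp} is Hu's condition \cite{Hu}. In the model of Remark \ref{rZL} with $L=d=1$, replacing $\kappa^v_j$ in \eqref{H} by
\[
\bar\kappa_j+(p+s_j)\,\delta\gamma_j(v)+\tfrac12(P+S_j)\,\delta\gamma_j(v)^2
\]
gives the Hamiltonian of \cite{ZL}, up to a term independent of $v$. Example \ref{ex1}(a) shows that this replacement is not allowed in general.

Next take one regime, constant positive rates and $f$ independent of $(y,z,\kappa)$, and suppose that the assumptions of \cite{MMT} also hold. Their random field is the conditional cost of continuing with $\bar u$ from $(t,x)$. By \eqref{sub} and right-continuity it dominates $V$ at all times, in particular just after a jump. Along the optimal state it equals $\bar y$. Their inequality is thus Corollary \ref{cor}(ii) for this particular continuation.
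\end{remark}

When the control acts only on the switches and on the generator, the adjoint terms cancel in \eqref{mp}, and the condition characterizes optimality.

\begin{proposition}\label{converse}
Assume \emph{(A1)--(A3)}, and suppose that $b$ and $\sigma$ in \eqref{sde} do not depend on $u$. An admissible system $(\bar X,\bar u)$ started from $(0,x_0,i_0)$, with solution $(\bar y,\bar z,\bar\kappa)$ of \eqref{bsde}, is optimal if and only if, $\mathrm dt\otimes\mathrm d\PP$-a.e.,
\begin{equation}\label{iff}
F(t,\bar x,\bar y,\bar z,\kappa^v,v,\bar\alpha)\ge F(t,\bar x,\bar y,\bar z,\bar\kappa,\bar u,\bar\alpha)\qquad\text{for all }v\in U .
\end{equation}
\end{proposition}

\begin{proof}
Necessity is Theorem \ref{main}. For sufficiency, adjoin $N'$ as before and take $\rho\equiv0$ in Lemma \ref{prod}(ii). Under $\QQ$ the given system never switches. Run any step policy on the basis $(W,N')$, obtaining $(X,u,\Phi)$ with utility $y$. Let $\tau$ be its first switching time. Since $b$ and $\sigma$ are uncontrolled, $X=\bar X$ before $\tau$.

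On $[0,\tau\wedge T]$ put $Y'=\bar y+\sum_j\int_0^\cdot\kappa_j^{u(t)}(t)\dd\Phi_j$. As in the proof of Lemma \ref{varin}, the pair $(y,Y')$ satisfies the hypotheses of Lemma \ref{lin}. Now $R$ is the left-hand side of \eqref{iff} at $v=u(t)$ minus the right-hand side, so $R\ge0$. Also $Y'(\tau\wedge T)=V(\tau\wedge T,X(\tau\wedge T))\le y(\tau\wedge T)$ by \eqref{sub}. Hence $\bar y(0)\le y(0)$. As $\QQ=\PP$ on $\mathcal F_0$ and the policy is arbitrary, $\E\bar y(0)\le V(0,x_0,i_0)$.
\end{proof}

We end the section with two examples. The first lies within the model of \cite{ZL}.

\begin{example}\label{ex1}
Take two regimes with $\lambda_{12}=\lambda_{21}=1$, so that $\Pi=\Phi_1+\Phi_2$ is a standard Poisson process. Let $T=1$, $U=\{0,1\}$, $x_0=0$ and $\mathrm dx=u\dd\Pi$.

(a) \emph{The condition of \cite{ZL} can fail.} Let $f=u$ and $g(x)=\cos2\pi x$. The state is integer-valued, so $J=1+\E\int_0^1u\dd t$ and $\bar u\equiv0$ is optimal. Here $P=-4\pi^2$ and all other adjoint processes vanish. The condition of \cite{ZL} at $v=1$ reads $1-2\pi^2\ge0$, which is false. Since $V=1$ at the integers, \eqref{mp} reads $1\ge0$. The mechanism is the one identified in \cite{STW,MMT}.

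(b) \emph{Our condition is stronger than that of \cite{MMT}.} Let $f=0$. Let $g$ be smooth, equal to $0$ on $(-\infty,0]$ and to $-1$ on $[2,\infty)$, with $g(1)=1$. For the control $u\equiv0$ the random field of \cite{MMT} is $g$, and their condition holds because $g(1)-g(0)>0$. Continuing from $x=1$ with the control $1$ gives $V(t,1,i)\le2e^{t-1}-1$, which is negative for $t<1-\log2$. So Corollary \ref{cor}(ii) rejects $u\equiv0$.

(c) \emph{A sign condition such as \emph{(A3)} is needed.} Let $g=0$ and $f=u-2\sum_j\lambda_j\kappa_j$, so that $F_{\kappa_j}=-\lambda_j$. Solving the linear BSDE gives $J=\E\int_0^1(-1)^{\Pi(t)}e^{2t}u(t)\dd t$. The minimizer equals $1$ when $\Pi(t-)$ is odd. It does not minimize $\HH(t,v)$, which is $v$ plus a term independent of $v$.
\end{example}

\begin{example}\label{ex2}
Let $T=1$, $\Sb=\{0,1\}$, $D=1$, $\mathsf n_1\equiv1$ and $\lambda_1=(1-i)\ell(x)$, where $\ell\ge0$ is smooth and periodic. Let $u=(u_1,u_2)\in\{0,1\}^2$, $\mathrm dx=u_1\dd W$ and $(x_0,i_0)=(0,0)$. With $\theta=1-t$, put
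\[
\phi(t,x,i)=1-(1-i)e^{-\theta\ell(x)},\qquad f=|u_2-i|-\tfrac12u_1\phi_{xx}(t,x,i),\qquad g(x,i)=i .
\]
It\^o's formula gives $J=\phi(0,0,0)+\E\int_0^1|u_2-\alpha|\dd t$. Hence $\bar u(t)=(0,\bar\alpha(t-))$ is optimal, with $\bar x\equiv0$. The adjoint processes vanish after the switch. Before it, with $\ell,\ell',\ell''$ evaluated at $0$, we have $\bar\kappa=e^{-\theta\ell}$, and \eqref{adj1}--\eqref{adj2} become
\[
-\dot p=\ell'\bar\kappa-\ell p,\qquad-\dot P=\ell''\bar\kappa-2\ell'p-\ell P,\qquad p(1)=P(1)=0 .
\]
Thus $p=\theta\ell'e^{-\theta\ell}$ and $P=(\theta\ell''-\theta^2(\ell')^2)e^{-\theta\ell}=\phi_{xx}(t,0,0)$. At $v=(1,0)$, \eqref{mp} holds with equality. Without the terms \eqref{new} we would get $P=0$ and the inequality $\phi_{xx}(t,0,0)\le0$. This is false for $0<t<1$ when $\ell(x)=3+\sin x-\cos x$. It is also false when $\ell(x)=1-\cos x$, although the optimal system then never switches.

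Finally, take $\ell(x)=3+\sin x-\cos x$ in the strong formulation \eqref{thin}, and consider the ordinary spike $u^\ep=(1_{(0,\ep]},\bar u_2)$. For $t>\ep$, the two regimes differ at time $t$ if $N_1$ has exactly one point up to $t$, located after $\ep$ and with mark between $\ell(0)$ and $\ell(W(\ep))$. Hence, for small $\ep$,
\[
J(u^\ep)-J(\bar u)\ge\E|\ell(W(\ep))-\ell(0)|\int_\ep^1(t-\ep)e^{-Kt}\dd t\ge c\sqrt\ep .
\]
The ordinary difference quotient therefore tends to $+\infty$.
\end{example}

\section{Concluding remarks}\label{s5}

Under (A1)--(A3), we have obtained a global maximum principle for recursive utilities when the state and the control determine both the rate of a switch and its effect. The proof combines a spike with a reweighting of the optimal switches, and uses the value function to price the switches that cannot be shared. Some cases remain outside its scope.
\begin{itemize}
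\item Unbounded rates would require substitutes for the moment bounds in Lemmas \ref{prod} and \ref{lin}. For rates that are discontinuous in $x$, and for forced switching at a boundary, both \eqref{gl} and the terms \eqref{new} are unavailable.
\item Corollary \ref{ident} uses deterministic data and full observation of $(x,\alpha)$. With random coefficients or a hidden regime, $V$ would have to be replaced by a random field or by a function of the filter.
\end{itemize}

\appendix

\section{The Proofs of Lemmas \ref{est} and \ref{stab}}\label{app}

\begin{proof}[Proof of Lemma \ref{est}]
Write the equation with $\tilde\Phi$ in place of $\Phi$. Since the rates are bounded, the resulting generator $G-\sum_j\lambda_j\kappa_j$ is Lipschitz in $\kappa$ for the norm $(\sum_j\lambda_j|\kappa_j|^2)^{1/2}$. Let $\tau\ge t$ be a stopping time. On $[\tau,T]$, the process $\check Y=Y+\int_\tau^\cdot G(r,0,0,0)\dd r$ solves an equation of the same type, whose terminal value and generator at the origin are bounded by $C\Theta_t$.

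For such equations the usual $L^2$ theory applies, with the Kunita--Watanabe decomposition in place of martingale representation (see \cite{EH,KP}). The contraction argument with $\tau=t=t_0$ gives existence and uniqueness. It\^o's formula for $e^{Cr}|\check Y(r)|^2$ and Doob's inequality give \eqref{lk} for $k=2$, as well as
\[
|Y(\tau)|^2+\E_\tau\int_\tau^T|Z|^2\dd r\le C\,\E_\tau\Theta_t^2 .
\]
For $k>2$, Doob's inequality in $L^{k/2}$ now bounds $\sup|Y|$. For $Z$ we use Garsia's lemma \cite[VI.99--100]{DM}: if a continuous adapted increasing process $I$ starts at $0$ and $\E_\tau[I(T)-I(\tau)]\le\E_\tau\zeta'$ for all stopping times $\tau$, then $\|I(T)\|_{a}\le a\|\zeta'\|_{a}$ for $a\ge1$. Applying both inequalities on an arbitrary event of $\mathcal F_t$ gives the conditional form \eqref{lk}.

If $Y$ is tempered, the bound holds for all $t$ by right-continuity. As $|x(t)|\le C(1+|x(t-)|)$, we get $|\Delta Y(t)|\le C(1+|x(t-)|)^n$. The compensator of $\int\Delta Y\dd\Phi_j$ is $\int\cK_j\lambda_j\dd t$, so $\cK_j$ obeys the same predictable bound a.e.\ on $\{\lambda_j>0\}$.
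\end{proof}

\begin{proof}[Proof of Lemma \ref{stab}]
We omit the index $n$. Let $\check x$ solve \eqref{sde} with the initial state and the control of the primed system, but with $\Phi$ and $\alpha$ from the unprimed one. Gronwall's inequality gives $\sup|\check x-x|\to0$ in $L^2$. In case (b) this uses dominated convergence for terms such as $b(t,x,u',\alpha)-b(t,x,u,\alpha)$.

We have $X'=(\check x,\alpha)$ on the whole interval unless some $N_j$ has a point $(t,e)$ with $e$ between $\lambda_j(t,x,u,\alpha)$ and $\lambda_j(t,\check x,u',\alpha)$. The probability of this is at most
\[
\sum_j\E\int|\lambda_j(t,\check x,u',\alpha)-\lambda_j(t,x,u,\alpha)|\dd t\longrightarrow0 .
\]
So $\PP(\alpha'\not\equiv\alpha)\to0$, and $\sup|x'-x|$ and $\int|\lambda_j'-\lambda_j|\dd t$ tend to zero in probability. Here $\lambda_j'$ is the intensity of $\Phi_j'$.

Let $(Y,Z,\cK)$ solve the unprimed BSDE with terminal function $\phi$. By Lemma \ref{est}, $Y$ is tempered and $\int|Z|^2\dd t$ is bounded in every $L^k$, uniformly along the sequence. Project the martingale part of $Y$ on the stochastic integrals against the compensated measures $N_j$, and call the integrands $k_j(t,e)$. Then $k_j\dd t\dd e$ is the compensator of $\Delta Y\,N_j(\mathrm dt,\mathrm de)$. As in the previous proof, $|k_j(t,e)|\le k^*(t):=C(1+|x(t-)|)^{m'}$ for some fixed $m'$.

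By \eqref{thin}, $\cK_j$ is the mean of $k_j(t,\cdot)$ over $(0,\lambda_j]$. Relative to $\Phi'$, the same process $Y$ has the coefficients $Z$ and $\cK^\circ$, where $\cK^\circ_j$ is the mean over $(0,\lambda_j']$. Means over the empty set are taken to be zero. Comparing the two means gives
\[
\max(\lambda_j,\lambda_j')\,|\cK_j-\cK_j^\circ|\le2k^*|\lambda_j-\lambda_j'| .
\]
Thus $Y$ solves the primed equation, in the sense of Lemma \ref{lin}, with the error
\[
R=f(t,x',Y,Z,\cK^\circ,u',\alpha')-f(t,x,Y,Z,\cK,u,\alpha).
\]
By (A3), $|f_{\kappa_j}|\le K\lambda_j$. On $\{\alpha'\equiv\alpha\}$ we therefore have, for some fixed $m''$,
\[
|R|\le C(1+|x|+|x'|)^{m''}\Big(|x'-x|+\sum_j|\lambda_j'-\lambda_j|\Big)+|f(t,x,Y,Z,\cK,u',\alpha)-f(t,x,Y,Z,\cK,u,\alpha)| .
\]
The last term vanishes in case (a). In case (b) its integral tends to zero by dominated convergence. Hence $\int|R|\dd t\to0$ in probability. The difference of the terminal values also tends to zero in probability, because $\phi\in\mathcal C$. Both quantities are bounded in every $L^k$, so they tend to zero in every $L^k$. Formula \eqref{dual} completes the proof.
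\end{proof}

\end{document}
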